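# Statistical Efficiency of Multiset Canonical Correlation Analysis: Exact Limits and a Ranking of the Objective Functions in a High-Dimensional Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiset Canonical Correlation Analysis (mCCA) can be based on several objective functions, and recent simulations suggest that `genvar` makes the best use of a limited sample. We compare the objective functions exactly in a Gaussian Joint Blind Source Separation (JBSS) model. The numbers of datasets and of correlated Source Component Vectors (SCVs) are fixed, and the dimensions grow in proportion to the sample size. We prove that the global optimizers of every continuous objective function are described in the limit by an explicit finite-dimensional problem. For one SCV and $K\ge3$ datasets of equal dimension, each of the five classical methods then has a sharp sample threshold. The threshold of `ssqcor` never exceeds that of `maxvar` and `sumcor`, and the threshold of `genvar` never exceeds that of `minvar`. However, `genvar` reaches the best threshold among equivariant methods only for sources that are negatively equicorrelated up to signs, and it can miss this threshold by a factor of order $K$. We also determine which objective function is efficient. For almost all dimension ratios, a sample-size correction of `genvar` separates all recoverable SCVs with the best equivariant accuracy, provided their covariance matrices differ by more than signs. Every efficient, continuous, sign-invariant objective function is a monotone function of this one near the matrices it returns.**

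***Index Terms*—multiset canonical correlation analysis, joint blind source separation, statistical efficiency, phase transition, random matrices.**

## I. Introduction

Many studies record several datasets on one phenomenon, such as brain scans of several subjects, and look for latent variables that the datasets share. Canonical Correlation Analysis (CCA) [1] finds such variables in two datasets. With more datasets, correlation can be summarized in many ways, and Kettenring [2] collected five objective functions: `sumcor`, `maxvar`, `minvar`, `ssqcor`, and `genvar`. The resulting multiset CCA (mCCA) methods are standard tools for Joint Blind Source Separation (JBSS) [3], so users have to choose among them.

Lehmann, Gabrielson, Hasija, and Adali [4] compared the five methods in two respects: which sources they identify from exact covariance matrices, and how many samples they need. On the basis of simulations, they recommend `genvar`. For the first question, the limit of all second-order methods is known [5], [6]. To our knowledge, no theory compares the objective functions in the second respect.

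For two datasets, where the five methods coincide, the effect of a limited sample is well understood. Wachter [7] found the spurious canonical correlations that appear when the dimension is proportional to the sample size. Bao et al. [8] found the threshold at which a true correlation becomes visible, and Bykhovskaya and Gorin [9] found the accuracy of the canonical variables. Optimal spectral methods have been derived from message passing and Thouless–Anderson–Palmer (TAP) equations for two-view models [10], [11] and for multi-view spiked Wigner models [12]. These results do not cover `genvar` and `ssqcor`, which are nonconvex problems on products of spheres, and they do not say which objective function should be used.

We answer these questions for global optimizers in a Gaussian model with a fixed number of correlated Source Component Vectors (SCVs) and proportionally many uncorrelated sources. Our contributions are as follows:

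- We determine the limit of the set of all correlation patterns that canonical variables can have. This gives the asymptotics of every continuous objective function (Theorem 1).
- For one SCV and equal dimensions, we prove sharp thresholds for the five methods, order them, and find all covariance matrices for which each has the best possible threshold. We also give a sixth objective function that always has the best threshold (Theorem 2).
- For almost all dimension ratios, we prove that a corrected `genvar` is statistically efficient, also when several identifiable SCVs must be separated. Efficiency determines a continuous, sign-invariant objective function locally, up to a monotone transformation (Theorems 3 and 4).

The only deep external result we use is strong asymptotic freeness [13], [14]. Theorem 1 can be viewed as a geometric counterpart of Lehner's formula for norms of free operators [15].

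Sections II and III fix the notation and the model. Section IV states the limit theorem, Section V compares the classical methods, and Section VI identifies the efficient objective function. Section VII discusses the results, and the Appendix contains the proofs.

## II. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The entrywise product is $\circ$, the pseudoinverse is $(\cdot)^+$, and the extreme eigenvalues are $\ell_{\max}$ and $\ell_{\min}$. Subscripts $k,l$ refer to datasets, and a superscript $(n)$ refers to a component.

The *normalization* of a covariance matrix is its correlation matrix. A symmetric matrix is *irreducible* if no permutation makes it block diagonal. Matrices $C$ and $TCT$ are *sign-equivalent* if $T$ is diagonal with entries $\pm1$. An *equicorrelation matrix* has unit diagonal and equal off-diagonal entries. Limits of random quantities are in probability.

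## III. Background

### A. Joint Blind Source Separation in high dimensions

We observe $V$ samples of $K\ge2$ datasets $x^{[k]}=A^{[k]}s^{[k]}\in\mathbb R^{N_k}$, with unknown invertible $A^{[k]}$. The $n$th sources of the $K$ datasets form the $n$th SCV. We assume the following throughout.

- **(A1)** The samples are independent, and the sources are jointly Gaussian with zero mean and unit variance. The first $r$ SCVs are mutually independent with covariance matrices $C^{(1)},\dots,C^{(r)}\succ0$. The remaining *noise sources* are independent of each other and of these SCVs.
- **(A2)** Each $C^{(n)}$ is irreducible.
- **(A3)** $K$, $r$, and the $C^{(n)}$ are fixed, $V\to\infty$, and $N_k/V\to\alpha_k\in(0,1)$.

We put $\beta_k=1-\alpha_k$ and $D=\operatorname{diag}(\beta_k)$. We identify each variable with the vector of its samples divided by $\sqrt V$, so that inner products are sample covariances. The linear combinations of $x^{[k]}$ then form a subspace $\mathcal X_k\subset\mathbb R^V$. Let $S_k=[s_1^{[k]},\dots,s_r^{[k]}]$ and $S=[S_1,\dots,S_K]$. Then $S^\top S\to C$, where $C$ has the blocks $C_{kl}=\operatorname{diag}(C^{(1)}_{kl},\dots,C^{(r)}_{kl})$.

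### B. Multiset Canonical Correlation Analysis

For a fixed $d$, mCCA chooses $U_k=[u_1^{[k]},\dots,u_d^{[k]}]$ with columns in $\mathcal X_k$ and

$$U_k^\top U_k=I,\qquad k=1,\dots,K.\tag{1}$$

The variables $u_n^{[1]},\dots,u_n^{[K]}$ form the $n$th Canonical Component Vector (CCV), with Gram matrix $R^{(n)}$. The method with objective function $\mathcal J$ returns a global optimizer of $\sum_n\mathcal J(R^{(n)})$. For $d=1$, this is the first stage of Kettenring's deflation.

The methods `maxvar` and `ssqcor` maximize $\ell_{\max}(R)$ and $\operatorname{tr}R^2$, while `minvar` and `genvar` minimize $\ell_{\min}(R)$ and $\det R$. As in [4], `sumcor` means the eigenvalue version of that method. Its first CCV is that of `maxvar` [4, Appendix B].

The *accuracy* of a unit vector $u$ for a source $s$ is $\langle u,s\rangle^2$. An estimator is *equivariant* if it uses the data only through $\mathcal X_1,\dots,\mathcal X_K$, i.e., if its output does not depend on the mixing matrices. The problems above involve only these subspaces, and we assume that ties are broken equivariantly.

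## IV. High-dimensional limit of mCCA

### A. The cone model

**Definition 1.** Let $S=[S_1,\dots,S_K]$ consist of vectors in a Euclidean space with $S^\top S=C$. A tuple $U=[U_1,\dots,U_K]$ in this space is *admissible* if, possibly after enlarging the space, there are orthogonal projections $E_k$ with $E_kS=0$, $E_kE_l=0$ for $k\ne l$, and

$$U_k^\top E_kU_k\succeq\beta_k\,U_k^\top(I-S_kS_k^\top)U_k,\qquad k=1,\dots,K.\tag{2}$$

The *profile* of an admissible tuple or a sample tuple $U$ is the Gram matrix of $[S,U]$.

Only the span of $S$, $U$, and the $E_kU_k$ matters. Hence dimension $(r+2d)K$ suffices, and the set of admissible profiles is closed.

For $d=1$, condition (2) says that $u^{[k]}$, after removal of its own sources, lies within the angle $\arcsin\sqrt{\alpha_k}$ of an axis $e_k$. The axes are orthonormal and orthogonal to $S$. Thus each high-dimensional noise subspace is replaced by one circular cone.

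**Theorem 1** (Cone model). *Assume (A1)–(A3) and fix $d$. The set of profiles of sample tuples satisfying (1) converges in Hausdorff distance to the set of admissible profiles satisfying (1). The same holds if (1) is replaced by a bound $\|U\|\le L$.*

*Consequently, for every continuous function of $U^\top U$, the optimal value under (1) converges to the optimal value over admissible tuples. The distance from the profile of any optimizer to the set of optimal admissible profiles tends to zero.*

See Appendix A for the proof. Since the profile contains $S^\top U$, the theorem describes the accuracy and the interference between sources as well as the optimal value.

### B. A benchmark for statistical efficiency

For one SCV with covariance matrix $C$, let $\tau=\ell_{\max}(D^{1/2}(C\circ C)D^{1/2})$. Let $q\in[0,1)^K$ be the largest solution of

$$\Sigma_{kk}=1-q_k,\qquad \Sigma=(C^{-1}+\Lambda)^{-1},\qquad\Lambda=\operatorname{diag}(\lambda_k),\quad\lambda_k=\frac{\beta_kq_k}{1-q_k}.\tag{3}$$

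If $q>0$, let $R^*(C)$ be the normalization of $C-\Sigma$. For the $n$th SCV, we write $\tau^{(n)}$ and $q^{(n)}$.

**Proposition 1.** *Assume (A1)–(A3).*

*(a) If $\tau^{(n)}\le1$, then $q^{(n)}=0$. Otherwise, all entries of $q^{(n)}$ are positive.*

*(b) Every equivariant unit vector has accuracy at most $q_k^{(n)}+o(1)$ for $s_n^{[k]}$.*

*(c) Let $r=1$ and $\tau>1$. If an equivariant CCV attains this bound for all $k$, its Gram matrix converges to $R^*(C)$ up to sign-equivalence.*

See Appendix C for the proof. Equation (3) has the form of a state-evolution equation, as in [10], [12]. For $K=2$, it gives the accuracy of CCA found in [9]. We call a method *efficient* if it attains the bound in (b).

## V. Sample thresholds of the mCCA methods

In this section, $r=d=1$, $K\ge3$, $N_k=N$, and $V/N\to\nu=1/\sin^2\theta$. We write $s_k$ and $u_k$ for the sources and canonical variables, and $a_k=\langle u_k,s_k\rangle$.

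A method *recovers* the SCV if $\|a\|$ exceeds a positive constant with probability tending to one. It *fails* if $a\to0$. By Proposition 1, every equivariant method fails for

$$\nu\le\nu_*=1+\frac1{\ell_{\max}(C\circ C)-1}.$$

We consider `minvar` and `genvar` only for $\nu>K$. For $\nu<K$, the noise sources are linearly dependent, so noise alone attains the optimal value zero.

### A. A common scale for the objective functions

For orthonormal $e_1,\dots,e_K$, let $R_\theta^\pm$ be the Gram matrix of

$$u_k=\cos\theta\,e_k\pm\frac{\sin\theta}{\sqrt{K-1}}\sum_{l\ne k}e_l,\qquad0\le\theta\le\theta^\pm,\quad\tan\theta^\pm=(K-1)^{\pm1/2}.\tag{4}$$

This is an equicorrelation matrix with one eigenvalue $(\cos\theta\pm\sqrt{K-1}\sin\theta)^2$ and $K-1$ equal eigenvalues. We assign the sign $+$ to `maxvar` and `ssqcor`, and the sign $-$ to `minvar` and `genvar`.

Along its curve, each objective function $\mathcal J_i$ improves strictly and takes all its possible values. We can therefore define $\vartheta_i(R)$ by $\mathcal J_i(R)=\mathcal J_i(R^\pm_{\vartheta_i(R)})$, and method $i$ maximizes $\vartheta_i$. Let $\nu_i=1/\sin^2\theta_i$, where

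$$\theta_i=\sup\{\theta<\theta^\pm:\text{some CCV admissible at }\theta\text{ has }a\ne0\text{ and }\vartheta_i(R)\ge\theta\}.\tag{5}$$

The choice $U=S$ shows that $\theta_i\ge\vartheta_i(C)>0$.

We also introduce a sixth method, `rootvar`, which minimizes

$$\mathcal J_{\tt rootvar}(R)=\min\big\{\operatorname{tr}\,(TRT)^{1/2}:\ T\succeq0\text{ diagonal},\ \operatorname{tr}T=1\big\}.$$

### B. Thresholds and ranking

**Theorem 2** (Ranking of the methods). *Assume (A1)–(A3) with $r=d=1$, $K\ge3$, and equal dimensions.*

*(a) Method $i$ recovers the SCV for $\nu>\nu_i$ and fails for $\nu<\nu_i$, where $\nu>K$ for `minvar` and `genvar`. The method `rootvar` recovers it for every $\nu>\nu_*$.*

*(b) The eigenvalue methods have the thresholds*

$$\nu_{\tt sumcor}=\nu_{\tt maxvar}=1+\frac{K-1}{(\ell_{\max}(C)-1)^2},\qquad\nu_{\tt minvar}=1+\frac{K-1}{(1-\ell_{\min}(C))^2}.\tag{6}$$

*(c) For every $C$,*

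$$\nu_*\le\nu_{\tt ssqcor}\le\nu_{\tt maxvar},\qquad\max(\nu_*,K)\le\nu_{\tt genvar}\le\nu_{\tt minvar}.$$

*(d) Each of $\nu_{\tt ssqcor}$ and $\nu_{\tt maxvar}$ equals $\nu_*$ if and only if $C$ is sign-equivalent to an equicorrelation matrix with positive correlation. Each of $\nu_{\tt genvar}$ and $\nu_{\tt minvar}$ equals $\nu_*$ if and only if the same holds with negative correlation.*

*(e) If $\nu_{\tt genvar}<\nu_{\tt minvar}$, the transition of `genvar` is discontinuous. That is, there is $\delta>0$ such that $\|a\|>\delta$ with probability tending to one whenever $0<\nu-\nu_{\tt genvar}<\delta$. The same holds for `ssqcor` if $\nu_{\tt ssqcor}<\nu_{\tt maxvar}$.*

See Appendix D for the proof.

### C. Examples

Experiments C and D of [4] use exactly the two families in (d), with $K=100$. We take one covariance matrix from each.

- In experiment C with $\ell_{\min}(C)=0.1$, we have $\nu_{\tt genvar}=\nu_{\tt minvar}=\nu_*\approx123$, whereas $\nu_{\tt maxvar}\approx1.2\cdot10^6$.
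- In experiment D with $\ell_{\max}(C)=10$, we have $\nu_{\tt ssqcor}=\nu_{\tt maxvar}=\nu_*\approx2.2$ and $\nu_{\tt minvar}\approx1.2\cdot10^4$. The bound $\theta_i\ge\vartheta_i(C)$ gives $100\le\nu_{\tt genvar}\le104$, so `genvar` has a discontinuous transition.

Hence neither `genvar` nor `ssqcor` is always the better method. For a fixed positive equicorrelation, $\nu_{\tt genvar}/\nu_*$ grows at least linearly in $K$.

The simulations in [4] use five sources, all correlated, and ask for nearly perfect separation. Theorem 2 therefore does not contradict them. It shows that the advantage of `genvar` observed there is not a general property.

## VI. The efficient objective function

By Theorem 2(d), none of the five methods is efficient in general. We define the *corrected generalized variance*

$$\mathcal J_{\tt cgenvar}(R)=\inf_{\Omega\succ0}\Big\{\log\frac{\det(\Omega+R)}{\det\Omega}-\sum_{k=1}^K\beta_k\log\Big(1+\frac1{\Omega_{kk}}\Big)\Big\},\tag{7}$$

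where $\beta_k=1-N_k/V$ is used on data. It has no tuning parameter. Its form is suggested by the TAP approach (cf. [11]), with the unknown source covariance optimized out.

For $\beta_k=1$, (7) equals $\log\det R$, so `genvar` is the version for infinitely many samples. One inequality follows from $\Omega=\epsilon I$ and $\epsilon\to0$. The other is Hadamard's inequality for $(R^{-1}+\Omega^{-1})^{-1}$, whose $k$th diagonal entry is at most $\Omega_{kk}/(1+\Omega_{kk})$.

We number the SCVs so that $\tau^{(n)}>1$ exactly for $n\le r_+$, and we use two more assumptions.

- **(A4)** No sum $\sum_kn_k\alpha_k$ with $n_k\in\{0,\dots,d\}$, not all zero, is an integer.
- **(A5)** No two of $C^{(1)},\dots,C^{(r_+)}$ are sign-equivalent.

Assumption (A4) holds for almost all $\alpha$, and always if $d\sum_k\alpha_k<1$. Assumption (A5) is necessary for JBSS even with exact covariance matrices [5], [6].

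**Theorem 3** (Efficiency of `cgenvar`). *Assume (A1)–(A5) and $d\ge r_+$. Let $U$ minimize $\sum_n\mathcal J_{\tt cgenvar}(R^{(n)})$ under (1), up to an error $o(1)$. After one reordering of the CCVs, common to all datasets,*

$$\langle u_n^{[k]},s_m^{[k]}\rangle^2\to\begin{cases}q_k^{(n)},&m=n,\\0,&m\ne n,\end{cases}\qquad n\le r_+,\quad m\le r,\quad k\le K.$$

See Appendix E for the proof. The theorem does not require $V>\sum_kN_k$ or knowledge of the exact value of $r_+$.

**Theorem 4** (Uniqueness). *Let $r=d=1$, and fix $\alpha$ satisfying (A4). The matrices $R^*(C)$, for irreducible $C\succ0$ with $\tau>1$, form an open set $\mathcal O$ of correlation matrices. Let $f$ be a continuous objective function that is constant on sign-equivalence classes and whose minimization is efficient for all these $C$. Then every point of $\mathcal O$ has a neighborhood on which $f$ is a nondecreasing function of $\mathcal J_{\tt cgenvar}$.*

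See Appendix F for the proof. It also shows that, for $C_{kl}=c^{|k-l|}$ with $0<c<1$ and $K\ge3$, `genvar` is inefficient whenever $\tau>1$ and $\sum_k\alpha_k<1$.

## VII. Summary and Discussion

We have reduced high-dimensional mCCA with an arbitrary continuous objective function to a deterministic problem, and we have used this reduction to compare the methods. Within the Gaussian model (A1)–(A3), the conclusions are as follows:

- For one SCV and equal dimensions, the smallest threshold among the classical methods always belongs to `ssqcor` or `genvar`. Both miss the best equivariant threshold unless the sources are equicorrelated up to signs, whereas `rootvar` always reaches it.
- Under (A4) and (A5), `cgenvar` separates every recoverable SCV efficiently. It reduces to `genvar` when samples are abundant, which is consistent with the recommendation in [4] for that regime.

Our results concern global optimizers, and we give no algorithm that is guaranteed to find them. For deflationary methods, we treat only the first stage. The thresholds of `ssqcor` and `genvar` are given in general by (5), not in closed form. The benchmark does not apply to methods that use prior information on the mixing matrices. The main open extension is to a number of correlated SCVs that grows with the sample size.

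## Appendix

Every subsequence has a further subsequence along which countably many given convergences in probability hold almost surely. We therefore argue for a fixed outcome where convenient and pass to subsequences freely.

### A. Proof of Theorem 1

We introduce a class of *free* tuples and take three steps.

1) Approximate free tuples by sample tuples.
2) Show that limits of sample tuples are admissible.
3) Approximate admissible tuples by free tuples.

*Proof.* Let $P_k$ project onto the span of the noise sources of dataset $k$. Let $\mathcal T$ be the Hilbert space whose orthonormal basis consists of the words in the letters $1,\dots,K$ without equal adjacent letters, including the empty word $\emptyset$. Let $p_k$ project onto the span of the vectors $\sqrt{\alpha_k}\,w+\sqrt{\beta_k}\,kw$, where $w$ does not begin with $k$.

For such $w$, we have $(p_k-\alpha_k)w=\sqrt{\alpha_k\beta_k}\,kw$. Hence $\emptyset$ is cyclic, and the $p_k$ are free projections with traces $\alpha_k$ for the state $\varphi=\langle\emptyset,\cdot\,\emptyset\rangle$. For every noncommutative polynomial $f$,

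$$\|f(P)\|_{\rm op}\to\|f(p)\|_{\rm op},\qquad V^{-1}\operatorname{tr}f(P)\to\varphi(f(p)).\tag{8}$$

Convergence of this kind is called strong. To obtain (8), we use that a matrix from the Gaussian orthogonal ensemble and strongly convergent deterministic matrices converge strongly to a free family [13, Sec. 4.2]. Partition such a matrix by $K+1$ coordinate projections so that its first block row contains the $K$ noise matrices. Their singular values stay away from zero because $\alpha_k<1$. Each $P_k$ is therefore a continuous function of a polynomial in these matrices, and continuous functions preserve strong convergence [14, Prop. 2.1].

Call a tuple in $\mathcal T\otimes\mathbb R^m$ *free* if $S=\emptyset\otimes\bar S$ with $\bar S^\top\bar S=C$, and $U_k=S_kb_k+\Xi_k$ with $p_k\Xi_k=\Xi_k$.

1) Write the sample sources as $Y\bar S$, where $Y\in\mathbb R^{V\times m}$ has independent $\mathcal N(0,1/V)$ entries and is independent of the $P_k$. By (8) and Chebyshev's inequality, $Y^\top f(P)Y\to\varphi(f(p))I$. The substitution $f(p)\emptyset\otimes x\mapsto f(P)Yx$ thus preserves inner products in the limit. Approximating $\Xi_k$ by $p_k$ applied to finite sums of such vectors shows that every free profile is a limit of sample profiles.

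2) Write bounded sample tuples as $U_k=S_kb_k+\Xi_k$ with $P_k\Xi_k=\Xi_k$. The $b_k$ are bounded, since $(I-P_k)U_k=(I-P_k)S_kb_k$ and $S_k^\top(I-P_k)S_k\to\beta_kI$.

Along a subsequence, the $b_k$ converge, and so do all inner products of the vectors $f(P)x$, where $x$ is a column of $S$ or $\Xi$. The limits define a Hilbert space which, by (8), carries a representation of the $C^*$-algebra generated by the $p_k$. By step 1, the invariant subspace generated by $S$ is $\mathcal T\otimes\mathbb R^{rK}$, with $S=\emptyset\otimes\bar S$. Let $\Xi'$ be the component of $\Xi$ orthogonal to this subspace.

The Gram matrices of tuples with $p_k\Xi_k=\Xi_k$ in the spaces $\mathcal T\otimes\mathbb R^m$ form a convex cone. If a symmetric block matrix $M$ has nonnegative inner product with this cone, the block operator $[M_{kl}\otimes p_kp_l]$ is positive. It is then positive in every representation, so $\langle M,\Xi'^\top\Xi'\rangle\ge0$. By separation, $\Xi'^\top\Xi'$ lies in the closure of the cone. Taking direct sums, the limit profile is a limit of free profiles.

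Free tuples are admissible. Indeed, let $E_k$ project onto the words beginning with $k$. Then $p_kE_kp_k=\beta_kp_k$, so

$$U_k^\top E_kU_k=\beta_k\Xi_k^\top\Xi_k\succeq\beta_k\Xi_k^\top(I-S_kS_k^\top)\Xi_k=\beta_kU_k^\top(I-S_kS_k^\top)U_k.$$

3) Let $U$ be admissible and put $\Xi_k=(I-S_kS_k^\top)U_k$. We may assume equality in (2). Indeed, (2) provides contractions $F_k=F_kE_k$ with $\Xi_k^\top F_k^\top F_k\Xi_k=\beta_k\Xi_k^\top\Xi_k$. We embed the space isometrically by

$$x\mapsto\Big(\big(I-\textstyle\sum_kF_k^\top F_k\big)^{1/2}x,\ F_1x,\dots,F_Kx\Big)$$

and let the new $E_k$ project onto the slot containing $F_kx$.

Now $\Xi_k=\sqrt{\beta_k}\,e_k+\sqrt{\alpha_k}\,f_k$, where the blocks $e_k=E_k\Xi_k/\sqrt{\beta_k}$ and $f_k=(I-E_k)\Xi_k/\sqrt{\alpha_k}$ have the same Gram matrix. Let $T_k$ be the partial isometry that maps $e_k$ to $f_k$ and vanishes on the orthogonal complement of the columns of $e_k$. Then $T_kS=0$, $T_k^2=0$, and $\sum_kT_k^\top T_k$ is a projection. For $0<t<1$, we use Popescu's Poisson kernel [16],

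$$\Psi x=\sum_{w=k_1\cdots k_j}t^j\,w\otimes\Big(I-t^2\sum_kT_k^\top T_k\Big)^{1/2}T_{k_j}\cdots T_{k_1}x.$$

The sum for $\|\Psi x\|^2$ telescopes, so $\Psi$ is an isometry. Moreover, $\Psi S=\emptyset\otimes S$, no word in $\Psi f_k$ begins with $k$, and

$$\Psi e_k=\sqrt{1-t^2}\,\emptyset\otimes e_k+t\,k\Psi f_k,$$

where $k\Psi f_k$ means that the letter $k$ is prepended to each word. Thus $\Psi\Xi_k$ is within $O(\sqrt{1-t})$ of $\sqrt{\alpha_k}\,\Psi f_k+\sqrt{\beta_k}\,k\Psi f_k$, which $p_k$ fixes. Letting $t\to1$ shows that the profile of $U$ is a limit of free profiles.

Rescaling restores a norm bound, and replacing $U_k$ by $U_k(U_k^\top U_k)^{-1/2}$ restores (1). Compactness gives the Hausdorff convergence, and continuity gives the statement on optimizers. □

### B. A quadratic inequality

Let $Z$ have $m$ columns, let $W_k\in\mathbb R^{m\times d_k}$ have orthonormal columns, and put $W=[W_1,\dots,W_K]$. We call the pair $(Z,W)$ admissible if the blocks $ZW_k$ are admissible. Let $Z_S$ be the projection of $Z$ onto the span of $S$, and define

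$$G=Z^\top Z,\qquad G_k=W_k^\top GW_k,\qquad a_k=S_k^\top ZW_k,\qquad\Pi_k=W_kW_k^\top,$$

$$H=\operatorname{tr}G-\sum_k\beta_k\operatorname{tr}G_k,\qquad h=\|Z_S\|^2-\sum_k\beta_k\|a_k\|^2,\qquad\mathcal L(X)=\sum_k\beta_k\Pi_kX\Pi_k.$$

The pair is *tight* if there are blocks $\Xi_k$, orthogonal to $S$ and to each other, such that

$$Z=Z_S+\sum_k\Xi_kW_k^\top,\qquad B_k:=\Xi_k^\top\Xi_k=\beta_k(G_k-a_k^\top a_k).\tag{9}$$

Tight pairs are admissible, with $E_k$ projecting onto the span of $\Xi_k$.

**Lemma 1.** *(a) Admissible pairs satisfy $H\ge h$, with equality if and only if they are tight.*

*(b) If $\mathcal L$ has spectral radius less than one, every $Z_S$ has a tight completion. Its Gram matrix is necessarily*

$$\hat G=(I-\mathcal L)^{-1}\Big(Z_S^\top Z_S-\sum_k\beta_kW_ka_k^\top a_kW_k^\top\Big).$$

*(c) Let $r=d_k=1$ and $M=W^\top W$. The minimum of $h/\|Z_S\|^2$ is $1-\tau(M)$, where $\tau(M)=\ell_{\max}(D^{1/2}(M\circ C)D^{1/2})$. The spectral radius of $\mathcal L$ is that of $D(M\circ M)$.*

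*Proof.* (a) The maps $X\mapsto E_kX\Pi_k$ are mutually orthogonal projections. Therefore

$$\sum_k\beta_k\operatorname{tr}(G_k-a_k^\top a_k)\le\sum_k\|E_kZ\Pi_k\|^2\le\|Z-Z_S\|^2.$$

Equality is (9) with $\Xi_k=E_kZW_k$.

(b) Equation (9) forces $G=\hat G$. Conversely, the Neumann series gives

$$\hat G-Z_S^\top Z_S=(I-\mathcal L)^{-1}\sum_k\beta_k\Pi_kZ_S^\top(I-S_kS_k^\top)Z_S\Pi_k\succeq0.$$

Hence the matrices $B_k=\beta_k(W_k^\top\hat GW_k-a_k^\top a_k)$ are positive semidefinite. They satisfy $\hat G=Z_S^\top Z_S+\sum_kW_kB_kW_k^\top$, so suitable $\Xi_k$ exist.

(c) The Gram matrices of the families $\sqrt{\beta_k}\,s_kW_k^\top$ and $\sqrt{\beta_k}\,\Pi_k$ are $D^{1/2}(M\circ C)D^{1/2}$ and $D^{1/2}(M\circ M)D^{1/2}$. □

### C. Proof of Proposition 1

We take three steps.

1) Obtain (3) by minimizing a potential.
2) Find the admissible zeros of a quadratic form.
3) Show that an equivariant estimator can correlate with the sources only through these zeros.

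*Proof.* 1) For block-diagonal $\Lambda\succeq0$ with $r\times r$ blocks $\Lambda_k$, define

$$\Phi(\Lambda)=\log\det(I+\Lambda C)-\sum_k\beta_k\log\det(I+\Lambda_k/\beta_k).\tag{10}$$

This function is coercive, since $C\succ0$ and $\beta_k<1$. Its gradient has the blocks

$$\nabla_k=(I+F_k(\Lambda)/\beta_k)^{-1}-(I+\Lambda_k/\beta_k)^{-1},\qquad F_k(\Lambda)=\beta_k\Big(\big([(C^{-1}+\Lambda)^{-1}]_{kk}\big)^{-1}-I\Big).$$

The map $F$ is monotone and concave, because Schur complements are. Also $F(0)=0$ and $F_k(\Lambda)\preceq\beta_k((C^{-1})_{kk}+\Lambda_k)$. For large $t$, all fixed points therefore lie below $tI$, and the iterates of $F$ from $tI$ decrease to a largest fixed point $\Lambda^*$. The iterates are diagonal and decouple over the SCVs, so $\Lambda^*$ collects the largest solutions of (3).

We claim that *$\Lambda^*$ is the unique minimizer of $\Phi$*. At a minimizer $\Lambda$, we have $\nabla_k\succeq0$ and $\nabla_k\Lambda_k=0$. The quadratic form of $\nabla_k$ is nonpositive on $\ker\Lambda_k$, so $\nabla_k=0$. Thus $\Lambda$ is a fixed point, and $\Lambda\preceq\Lambda^*$. By concavity of $F$, the gradient is negative semidefinite on the segment from $\Lambda$ to $\Lambda^*$, so $\Phi$ is constant there. If $\Lambda\ne\Lambda^*$, analyticity makes $\Phi$ constant on the whole ray, which contradicts coercivity.

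For (a), consider one SCV. Near zero, $\Phi=\frac12\lambda^\top(D^{-1}-C\circ C)\lambda+O(\|\lambda\|^3)$. If $\tau>1$, this is negative along a nonnegative direction, so $q\ne0$. The identity

$$C-\Sigma=C\Lambda^{1/2}(I+\tilde C)^{-1}\Lambda^{1/2}C,\qquad\tilde C=\Lambda^{1/2}C\Lambda^{1/2},$$

shows that $q_l>0$ and $C_{kl}\ne0$ imply $q_k>0$. By (A2), $q\ne0$ thus implies $q>0$.

Conversely, let $q>0$. Then $\lambda_kq_k=[\tilde C^2(I+\tilde C)^{-1}]_{kk}$. Apply Jensen's inequality to $x/(1+x)$ and the spectral measure of $\tilde C$ at coordinate $k$, weighted by $x/\lambda_k$. This gives $\lambda_k/\beta_k<\sum_lC_{kl}^2\lambda_l$ for all $k$, with strict inequality by (A2). Hence $\tau>1$.

2) Let $r=1$, and let $e=[e_1,\dots,e_K]$ be orthonormal and orthogonal to $S$. Define

$$U^*=(S\Lambda+e\Lambda^{1/2})\Sigma,\qquad\text{so that}\qquad S^\top U^*=U^{*\top}U^*=Q:=C-\Sigma=C\Lambda\Sigma.\tag{11}$$

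Since $\langle e_k,u_k^*\rangle^2=\beta_k(q_k-q_k^2)$, this tuple is admissible. We claim that *an admissible $X$ with $\operatorname{tr}X(C^{-1}-D)X^\top=0$ satisfies $\langle X,S\rangle=0$ if $\tau\le1$, and has the profile of a multiple of $U^*$ if $\tau>1$.*

Let $M=W^\top W$ be the normalization of $\Sigma$, with $W$ square, and define $Z$ by $x_k=\Sigma_{kk}^{1/2}ZW_k$. Since $\beta_k/\Sigma_{kk}=\beta_k+\lambda_k$, the quadratic form equals $H$. It vanishes at $U^*$, because $\operatorname{tr}(C^{-1}Q)=\sum_k\beta_kq_k$.

If $\tau\le1$, then $M=C$ and $h\ge0$. If $\tau>1$, put $\tilde\Sigma=\tilde C(I+\tilde C)^{-1}$, $T=\operatorname{diag}(t_k)$, and $y_k=t_k\sqrt{\lambda_kq_k}$. Then

$$y^\top\big(I-D^{1/2}(M\circ C)D^{1/2}\big)y=\operatorname{tr}(T^2\tilde C\tilde\Sigma-T\tilde CT\tilde\Sigma)=\frac12\sum_{i,j}\frac{T_{ij}^2(\mu_i-\mu_j)^2}{(1+\mu_i)(1+\mu_j)},$$

where $T_{ij}$ is taken in an eigenbasis of $\tilde C$ with eigenvalues $\mu_i$. The sum vanishes only if $T$ commutes with $\tilde C$, which by (A2) means that $T$ is scalar. So $h\ge0$ again, and its null space is one-dimensional.

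In both cases, $H=0$ forces $h=0$ and tightness. Since $Z_S$ is a null vector of $h$, we have $Z_S=\sum_k\beta_ka_ks_kW_k^\top$. With $B=(B_k)_k$, tightness reads

$$B-D(M\circ M)B=D\delta,\qquad\delta_k=\|Z_SW_k\|^2-a_k^2\ge0.\tag{12}$$

If $\delta_k=0$, then $Z_SW_k=a_ks_k$, and comparing the coefficients of $s_k$ gives $a_k=0$. There are three cases.

- For $\tau<1$, $h=0$ gives $Z_S=0$.
- For $\tau=1$, multiplying (12) by the positive left Perron vector of $D(C\circ C)$ gives $\delta=0$, and so $a=0$.
- For $\tau>1$, the tuple $U^*$ has $\delta>0$, so (12) shows that $D(M\circ M)$ has spectral radius less than one. By Lemma 1(b), $Z_S$ determines the profile.

This proves the claim.

3) By revealing the other SCVs to the estimator, we may assume $r=1$, with $N_k$ reduced by $r-1$ and with an estimator that may use independent randomness. In polar coordinates, the conditional density of $S$ on $\mathcal X=\bigoplus_k\mathcal X_k$, given the subspaces, is seen to be proportional to $e^{-\psi}$, where

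$$\psi(S)=\frac V2\operatorname{tr}(SC^{-1}S^\top)-\sum_k(V-N_k)\log\|s_k\|.$$

For equivariant $X\in\mathcal X$ with $\|X\|\le1$, integration by parts gives

$$\mathbb E(\partial_X\psi)^2=\mathbb E\,\partial_X^2\psi\le V\Big(\|C^{-1}\|_{\rm op}+\sum_k\mathbb E\|s_k\|^{-2}\Big)=O(V).$$

Let $\mathcal H$ be the compression of $X\mapsto X(C^{-1}-D)$ to $\mathcal X$, and let $\epsilon^2=V^{-1/2}+\max_k|N_k/V-\alpha_k|$. Since $\|s_k\|^2=1+O_P(V^{-1/2})$, we obtain $\langle\mathcal HX,S\rangle=O_P(\epsilon^2)$.

Given an estimator $u$, let $\hat X\in\mathcal X$ contain its projection onto $\mathcal X_k$ in column $k$ and zeros elsewhere. Let $X$ be the projection of $\hat X$ onto the eigenvectors of $\mathcal H$ with eigenvalues in $[-\epsilon,\epsilon]$. Then $\hat X-X=\mathcal HX'$ with $X'$ equivariant and $\|X'\|\le1/\epsilon$. Hence

$$\langle u,s_k\rangle=\langle X,S\rangle+o(1),\qquad\langle X,\mathcal HX\rangle\to0,\qquad\|X\|^2=\langle u,x_k\rangle\le\|x_k\|.$$

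By Theorem 1, step 2 applies to every limit profile of $X$. This proves (b) for $\tau\le1$. For $\tau>1$, the limit is that of some $tU^*$. The last inequality becomes $t^2\sum_lq_l\le|t|\sqrt{q_k}$, so $|\langle u,s_k\rangle|\to|t|\sum_lq_l\le\sqrt{q_k}$.

In case of equality, $t\neq0$ and $u$ is asymptotically parallel to $x_k$. If equality holds for all $k$, let $X^{[k]}$ and $t_k$ be the corresponding tuples and multiples. Step 2 applies to $X^{[k]}/t_k-X^{[l]}/t_l$, whose inner product with $S$ tends to zero. This difference therefore tends to zero, which proves (c). □

### D. Proof of Theorem 2

We take five steps.

1) Compare the functions $\vartheta_i$.
2) Show that the thresholds of `ssqcor` and `genvar` are sharp.
3) Compute the thresholds of the eigenvalue methods.
4) Treat `rootvar`.
5) Examine the optimizers near a threshold.

*Proof.* Put $\beta=\cos^2\theta$. Let $\mathcal N_\theta$ be the set of Gram matrices of unit vectors with $\langle e_k,u_k\rangle\ge\cos\theta$ for some orthonormal $e_k$. These are the Gram matrices of the admissible CCVs with $a=0$, and each can be realized with $S^\top U=0$.

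1) Let $x$ and $y=(y_1,y_2,\dots,y_2)$ be nonnegative vectors with $\sum x_j=\sum y_j$ and $\sum\phi(x_j)=\sum\phi(y_j)$. Then $\sum f(x_j)\le\sum f(y_j)$, with equality only for permutations of $y$, in the following cases:

- $y_1\ge y_2$, and $(\phi,f)$ is $(t^2,t^3)$ or $(t^2,t^4)$;
- $0<y_1\le y_2$, and $(\phi,f)$ is $(t^2,-\log t)$ or $(-\log t,1/t)$.

This is trivial if $y_1=y_2$ or $y_2=0$. Otherwise, Jensen's inequality for $\phi$, applied to $K-1$ entries, shows that every $x_j$ equals $y_1$ or lies on the same side of $y_1$ as $y_2$. Let $p\in\operatorname{span}(1,t,\phi)$ interpolate $f$ at $y_1$ and, with its derivative, at $y_2$. Since $f''/\phi''$ is strictly monotone, Rolle's theorem excludes further zeros of $f-p$, counted with multiplicity. The function $f-p$ tends to $+\infty$ on the far side of $y_1$, so it is nonpositive at every $x_j$. Summing proves the claim.

Define $\vartheta_0(R)$ by $\cos\vartheta_0=\operatorname{tr}R^{1/2}/K$. Then

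$$\vartheta_{\tt maxvar}\le\vartheta_{\tt ssqcor}\le\vartheta_0,\qquad\vartheta_{\tt minvar}\le\vartheta_{\tt genvar}\le\vartheta_0.\tag{13}$$

The first inequality in each chain holds because averaging $K-1$ eigenvalues lowers $\operatorname{tr}R^2$ and raises $\det R$. The second is the claim applied to the eigenvalues of $R^{1/2}$. For `genvar`, it is trivial when $\vartheta_0\ge\theta^-$.

If $\vartheta_i(R)=\vartheta_0(R)=\theta$, then $R$ has the spectrum of $R_\theta^\pm$. (For the sign $-$ and $\theta=\theta^-$, use equality in the Cauchy–Schwarz inequality.) Since $R$ has unit diagonal, it is then sign-equivalent to $R_\theta^\pm$.

On $\mathcal N_\theta$, we have $\operatorname{tr}R^{1/2}\ge\sum_k\langle e_k,u_k\rangle$, so $\vartheta_0\le\theta$. Thus the maximum of $\vartheta_i$ over $\mathcal N_\theta$ is $\theta$, for $\theta\le\theta^\pm$. By Theorem 1, method $i$ fails for $\theta_i<\theta<\theta^\pm$, and it recovers the SCV if some admissible CCV has $\vartheta_i>\theta$. For $\theta\ge\theta^+$, we have $\nu<\nu_*$, and every method fails.

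2) Regard $\mathcal J=\operatorname{tr}R^2$ or $\mathcal J=\log\det R$ as a function of $U$ on a product of spheres, and put $A=\partial\mathcal J/\partial R$. Then

$$\tfrac14\|\nabla\mathcal J\|^2=\operatorname{tr}(RA^2)-\sum_k(RA)_{kk}^2\le\operatorname{tr}(RA^2)-\frac{(\operatorname{tr}RA)^2}K,$$

with equality on the curves (4). The right side equals $4\operatorname{tr}R^3-4(\operatorname{tr}R^2)^2/K$ or $\operatorname{tr}R^{-1}-K$, respectively. By the claim in step 1, the gradient norm on each level set is largest on the curve. By symmetry, the curve is parallel to the gradient, and it has speed $\sqrt K$. Hence $\|\nabla\vartheta_i\|\le K^{-1/2}$ wherever $0<\vartheta_i<\theta^\pm$. By continuity, $\vartheta_i$ is $K^{-1/2}$-Lipschitz along paths.

Suppose that $U$ is admissible at $\theta$, with $a\ne0$ and $\vartheta_i\ge\theta$, and let $\theta'<\theta$. Rotating each $u_k-a_ks_k$ toward its axis by at most $\theta-\theta'$ gives a CCV that is admissible at $\theta'$. The path has length at most $(\theta-\theta')\sqrt{K-\|a\|^2}$, so the new CCV has $\vartheta_i>\theta'$. This proves (a) for `ssqcor` and `genvar`.

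3) Let $M_\theta$ be the equicorrelation matrix with off-diagonal entry $c=\pm\tan\theta/\sqrt{K-1}$. It is the normalization of $(R_\theta^\pm)^{1/2}$. Let $\ell$ be $\ell_{\max}(C)$ or $\ell_{\min}(C)$ according to the sign. Then $\tau(M_\theta)=\beta(1+c(\ell-1))$, and so

$$\tau(M_\theta)\ge1\iff\nu\ge1+\frac{K-1}{(\ell-1)^2}.\tag{14}$$

Let $\theta<\theta^\pm$ and $X=ZW$, with $W$ square and $W^\top W=M_\theta$. Then

$$H=\operatorname{tr}(XM_\theta^{-1}X^\top)-\beta\|X\|^2=c_1\|X\|^2-c_2\|X\mathbf 1\|^2,$$

where $c_2$ has the sign of $c$. This vanishes at (4).

If an admissible CCV has $\vartheta_i\ge\theta$, scale its columns by the entries of the extreme eigenvector of $R$. The resulting $X$ has $H\le0$. If $\tau(M_\theta)<1$, Lemma 1 gives $Z_S=0$ and $X=[\Xi_1,\dots,\Xi_K]M_\theta$. All columns of $X$ are then nonzero, so $a=0$.

If $\tau(M_\theta)>1$, reduce $|c|$ slightly. The spectral radius $\beta(1+(K-1)c^2)$ of $\mathcal L$ drops below one, and Lemma 1 gives an admissible $X$ with $H<0$. For the same matrix, (4) has $H\ge0$. The quotient $\|X\mathbf 1\|^2/\|X\|^2$ is therefore more extreme than that of (4). Normalizing the columns of $X$, and replacing zero columns by axes, gives $\vartheta_i>\theta$.

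This proves (b) and the corresponding part of (a). Part (c) follows from (5), (13), and Proposition 1.

4) By duality of the nuclear norm and the minimax theorem,

$$\mathcal J_{\tt rootvar}(R)=\max_{\|e\|_{\rm op}\le1}\ \min_k\,\langle e_k,u_k\rangle.$$

A contraction extends to an isometry into a larger space. Hence $\mathcal N_\theta=\{\mathcal J_{\tt rootvar}\ge\cos\theta\}$, and `rootvar` recovers the SCV whenever some admissible Gram matrix lies outside $\mathcal N_\theta$. By Proposition 1, *all admissible Gram matrices lie in $\mathcal N_\theta$ when $\nu\le\nu_*$.*

For $\nu>\nu_*$, put $\mu=\ell_{\max}(C\circ C)-1$ and choose $0<t<1$ with $t^2\mu<\tan^2\theta<t\mu$. Lemma 1 with $M=(1-t)I+tC$ gives an admissible tuple with $H<0$. Its normalized Gram matrix is not in $\mathcal N_\theta$, since a realization orthogonal to $S$ would have $H\ge0$.

5) Let $i$ be `ssqcor` or `genvar`, and take an optimal admissible CCV at $\theta<\theta_i$. Write $U=OR^{1/2}$ with $O^\top O=I$. Put $Z=OR^{1/4}$, and let the $W_k$ be the normalized columns of $R^{1/4}$. By (13), $\operatorname{tr}R^{1/2}\le K\cos\theta$, so

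$$H=\operatorname{tr}R^{1/2}-\beta\sum_k\frac1{(R^{1/2})_{kk}}\le\operatorname{tr}R^{1/2}-\frac{\beta K^2}{\operatorname{tr}R^{1/2}}\le0.$$

Since $a\ne0$, Lemma 1 gives $\tau(M)\ge1$ for the normalization $M$ of $R^{1/2}$.

Now let $\theta\uparrow\theta_i$, and suppose that some limit of these optimizers has its Gram matrix in $\mathcal N_{\theta_i}$. This happens if the conclusion of (e) is false. By step 4, it also happens if $\nu_i=\nu_*$. By step 1, the limit is sign-equivalent to $R^\pm_{\theta_i}$, so $\tau(M_{\theta_i})\ge1$. By (14) and (c), $\nu_i$ then equals the threshold of the eigenvalue method with the same sign. This proves (e) and reduces (d) to the eigenvalue methods.

Finally, since $\operatorname{tr}(C-I)=0$,

$$(\ell-1)^2\le\frac{K-1}K\|C-I\|^2\le(K-1)\mu.$$

Equality in the first inequality means that the other $K-1$ eigenvalues are equal. This holds exactly if $C$ is sign-equivalent to an equicorrelation matrix whose correlation has the sign of $\ell-1$. The second inequality is then also an equality, which proves (d). □

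### E. Proof of Theorem 3

For pairs as in Appendix B with $m=dK$ and $0\le d_k\le d$, define

$$\mathcal F(Z,W)=\log\det(I+G)-\sum_k\beta_k\log\det(I+G_k).$$

We show that minimizing sequences are bounded, find the minimum over admissible pairs, and then separate the SCVs. The first argument resembles finiteness proofs for Brascamp–Lieb constants [17].

**Lemma 2.** *Assume (A4). Consider a sequence of admissible pairs, or of sample pairs with the columns of $ZW_k$ in $\mathcal X_k$, $V\to\infty$, and $\beta_k=1-N_k/V$. If $\mathcal F$ is bounded above, then $G$ is bounded.*

*Proof.* We first show that, for admissible $U$ and subspaces $L_k$ of the spans of the $U_k$,

$$\dim\sum_kL_k\ge\sum_k\beta_k\dim L_k.\tag{15}$$

Let $\Psi$ project onto the orthogonal complement of $S$. By (2), $\|E_ky\|^2\ge\beta_k\|y\|^2$ on $\Psi L_k$. The projection $P$ onto $\sum_k\Psi L_k$ therefore satisfies $\operatorname{tr}P\ge\sum_k\operatorname{tr}(E_kP)\ge\sum_k\beta_k\dim\Psi L_k$. Also by (2), $L_k\cap\ker\Psi$ lies in the span of $S_k$, so these intersections are linearly independent. Adding their dimensions gives (15). By (A4), the inequality is strict unless all $L_k$ are zero.

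Write $Z\Pi_kZ^\top=\sum_j\rho_{kj}v_{kj}v_{kj}^\top$, with $\rho_{kj}>0$ and the $v_{kj}$ orthonormal for each $k$. Along a subsequence, the index set and the order of the $\rho_{kj}$ are constant, and the profile of the $v_{kj}$ has an admissible limit. Go through the limit vectors in decreasing order of $\rho_{kj}$ and select a basis $\mathcal B$ greedily.

By the strict form of (15), each initial segment contains at least $(1+\delta)\sum\beta_k$ elements of $\mathcal B$, where the sum runs over the segment and $\delta>0$ is fixed. Summation by parts gives

$$\sum_{\mathcal B}\log(1+\rho_{kj})\ge(1+\delta)\sum_k\beta_k\log\det(I+G_k).$$

Since $ZZ^\top\succeq K^{-1}\sum_{\mathcal B}\rho_{kj}v_{kj}v_{kj}^\top$ and these vectors are uniformly independent, the left side is at most $\log\det(I+G)+O(1)$. Hence $\mathcal F\ge\frac\delta{1+\delta}\log\det(I+G)-O(1)$. □

**Lemma 3.** *Assume (A4). Every admissible pair satisfies $\mathcal F\ge\Phi(\Lambda^*)$. If equality holds and all $G_k\succ0$, there are matrices $O_k$ with orthonormal columns such that*

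$$\begin{gathered}a_k=O_kG_k(I+G_k)^{-1/2},\qquad\Lambda_k^*=\beta_kO_kG_kO_k^\top,\\W_k^\top(I+G)W_l=(I+G_k)^{1/2}O_k^\top C_{kl}O_l(I+G_l)^{1/2}.\end{gathered}\tag{16}$$

*Proof.* By Lemma 2, a minimizer exists. Take any minimizer and remove the null directions of $G_k$ from $W_k$, so that $G_k\succ0$. Empty blocks are allowed. Put

$$\kappa_k=\beta_kG_k(I+G_k)^{-1},\qquad\kappa=\operatorname{blkdiag}(\kappa_k),\qquad\Delta=I-(I+G)^{-1}.$$

1) *A first stationarity condition.* For $X\succ0$, replace $Z$ by $ZX^{-1/2}$ and $W_k$ by an orthonormal basis of the span of $X^{1/2}W_k$. This preserves admissibility and turns $\mathcal F$ into

$$\log\frac{\det(X+G)}{\det X}-\sum_k\beta_k\log\frac{\det W_k^\top(X+G)W_k}{\det W_k^\top XW_k}.$$

Stationarity at $X=I$ gives

$$\Delta=W\kappa W^\top.\tag{17}$$

Equivalently, $\mathcal F$ and $H$ have the same gradient with respect to $G$.

2) *The spectral radius of $\mathcal L$ is less than one.* By the block inverse formula,

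$$A_k:=\kappa_k/\beta_k-W_k^\top\Delta W_k=W_k^\top(I+G)^{-1}W_k-(I+G_k)^{-1}\succeq0,\tag{18}$$

and $A_kx=0$ implies $(I-\Pi_k)\Delta W_kx=0$. By (17), $\Delta-\mathcal L(\Delta)=\sum_k\beta_kW_kA_kW_k^\top\succeq0$.

The map $\mathcal L$ is self-adjoint and preserves positivity, so its spectral radius $t$ has an eigenvector $X\succeq0$. Suppose $t\ge1$, and let $L$ be the range of $X$. Then $L$ is invariant under all $\Pi_k$ and lies in the range of $W$, on which $\Delta$ is positive definite. From

$$0\le\langle X,\Delta-\mathcal L(\Delta)\rangle=(1-t)\langle X,\Delta\rangle\le0,$$

we get $A_kW_k^\top L=0$. The compression $\Delta_L$ of $\Delta$ to $L$ therefore commutes with all $\Pi_k$ and satisfies $\Delta_L=\mathcal L(\Delta_L)=\Delta_L\sum_k\beta_k\Pi_k$. Hence $\sum_k\beta_k\Pi_k=I$ on $L$, and taking the trace contradicts (A4).

3) *A second stationarity condition.* Construct the tight completion $\hat Z$ of $Z_S$ in fresh dimensions. For $0\le t\le1$, the matrix

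$$Z_S+\sqrt{1-t}\,(Z-Z_S)+\sqrt t\,(\hat Z-Z_S)$$

forms an admissible pair with $W$ and has Gram matrix $(1-t)G+t\hat G$. By step 1, the derivative of $\mathcal F$ at $t=0$ is $h-H$. Minimality and Lemma 1 show that the minimizer is tight.

Tight completions exist and depend smoothly on $(Z_S,W)$ nearby, and on them $\mathcal F=\mathcal F-H+h$. The right side, as a function of $(G,Z_S,W)$, is stationary in $G$ by step 1. It is therefore also stationary in $Z_S$ and in $W$. Stationarity in $Z_S$ gives

$$Z=\sum_kY_kW_k^\top,\qquad Y_k=\Xi_k+\beta_kS_ka_k.$$

Stationarity in $W_k$ says that the columns of $\beta_kZ^\top S_ka_k-GW_k\kappa_k$ lie in the range of $W_k$. Since $Z^\top\Xi_k=W_kB_k$, the same is true of $Z^\top Y_k-GW_k\kappa_k$. Multiplying the latter matrix by $W_k^\top$ gives $\beta_kG_k-G_k\kappa_k=\kappa_k$. With $Y=[Y_1,\dots,Y_K]$, we conclude that

$$WY^\top Y=(I+G)W\kappa.\tag{19}$$

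Moreover, $B_k\succ0$. Indeed, $B_kx=0$ implies $ZW_kx=S_ka_kx$. Comparing the coefficients of $S_k$ gives $a_kx=\beta_ka_kx$, so $ZW_kx=0$ and $x=0$.

4) *Comparison with $\Phi$.* Define

$$\tilde W=W\kappa^{1/2},\quad\tilde B_k=\kappa_k^{-1/2}B_k\kappa_k^{-1/2},\quad\Gamma=\kappa^{-1/2}Y^\top Y\kappa^{-1/2},\quad\Gamma_0=I+\tilde W^\top(I+G)\tilde W.$$

By (17) and (19), $\det\Gamma_0=\det(I+G)$ and $\tilde W\Gamma=\tilde W\Gamma_0$. Therefore $\Theta=I+\Gamma-\Gamma_0$ satisfies $\Gamma=\Gamma_0\Theta$, is positive definite, and is the identity on the row space of $\tilde W$. By (9), $\Gamma_{kk}=\alpha_k\tilde B_k+\beta_k(I+G_k)$, while $(\Gamma_0)_{kk}=I+\beta_kG_k$. Thus

$$\Theta_{kk}=\beta_kI+\alpha_k\tilde B_k.$$

The projection onto the row space of $\tilde W$ is $\tilde W^\top\Delta^+\tilde W$. By (18), its $k$th diagonal block is at least $\kappa_k^{1/2}(W_k^\top\Delta W_k)^{-1}\kappa_k^{1/2}\succeq\beta_kI$.

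Let $x$ be a unit eigenvector of $\tilde B_k$ with eigenvalue $b$, placed in block $k$. The spectral measure of $\Theta$ at $x$ is then a mass $\beta_k$ at $1$ plus $\alpha_k\pi_x$, where $\pi_x$ is a probability measure with mean $b$. Applying Jensen's inequality and summing over a basis of such vectors gives

$$\log\det\Theta\le\sum_k\alpha_k\log\det\tilde B_k.\tag{20}$$

Put $\Lambda_k=\beta_k^2a_kB_k^{-1}a_k^\top$. Sylvester's determinant identity and (9) give

$$\det\Gamma=\det(I+\Lambda C)\prod_k\det\tilde B_k,\qquad\det(I+G_k)=\det(I+\Lambda_k/\beta_k)\det\tilde B_k.$$

Consequently,

$$\mathcal F=\Phi(\Lambda)+\sum_k\alpha_k\log\det\tilde B_k-\log\det\Theta\ge\Phi(\Lambda)\ge\Phi(\Lambda^*).$$

In case of equality, $\Lambda=\Lambda^*$ and every $\pi_x$ is a point mass. An eigenvalue of $\Theta$ other than $1$ would then have multiplicity $\sum_kn_k\alpha_k$ with $n_k\le d$, which (A4) excludes. So $\Gamma=\Gamma_0$ and $B_k=\kappa_k$. By (9), $a_k^\top a_k=G_k^2(I+G_k)^{-1}$, which defines $O_k$. Substituting into $\Lambda=\Lambda^*$ and $\Gamma=\Gamma_0$ gives (16). □

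*Proof of Theorem 3.* For $n\le r_+$, take the normalized tuple (11) of the $n$th SCV, with separate axes for each $n$. Let the other CCVs consist of further axes. The result is admissible and satisfies (1).

For $n\le r_+$, use $\Omega_{kl}=\Sigma_{kl}/\sqrt{q_kq_l}$ in (7). This gives the value $\log\det(I+\Lambda C)+\sum_k\beta_k\log(1-q_k)$ of that SCV, and these values sum to $\Phi(\Lambda^*)$. For the other CCVs, $\mathcal J_{\tt cgenvar}\le0$, by letting $\Omega\to\infty$. By Theorem 1, the sample infimum is at most $\Phi(\Lambda^*)+o(1)$.

Now take sample CCVs $U^{(n)}=[u_n^{[1]},\dots,u_n^{[K]}]$ and matrices $\Omega^{(n)}$ whose total value is at most $\Phi(\Lambda^*)+o(1)$. Put $Z^{(n)}=U^{(n)}(\Omega^{(n)})^{-1/2}$, and let $w_n^{[k]}$ be the normalized $k$th column of $(\Omega^{(n)})^{1/2}$. Define

$$Z=[Z^{(1)},\dots,Z^{(d)}],\qquad W_k=\operatorname{blkdiag}(w_1^{[k]},\dots,w_d^{[k]}).$$

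Then $G_k=\operatorname{diag}_n(1/\Omega_{kk}^{(n)})$ and $ZW_k=U_kG_k^{1/2}$. By Fischer's inequality, $\mathcal F$ is at most the total value.

By Lemma 2 and Theorem 1, a subsequence converges to an admissible pair. By Lemma 3, equality holds throughout, so the $Z^{(n)}$ are mutually orthogonal in the limit. Delete the columns of $W_k$ with $(G_k)_{nn}=0$ and apply (16). The columns $o_n^{[k]}$ of $O_k$ form an orthonormal basis of the first $r_+$ coordinates, and $o_n^{[k]\top}C_{kl}\,o_m^{[l]}=0$ for $n\ne m$.

We finish with a Schur-lemma argument, as in [18]. Let $X_n^{[k]}=o_n^{[k]}o_n^{[k]\top}$, or zero for a deleted column. Then $X_n^{[k]}C_{kl}=C_{kl}X_n^{[l]}$. For $i,j\le r_+$, the matrix $T=\operatorname{diag}_k((X_n^{[k]})_{ij})$ therefore satisfies $TC^{(j)}=C^{(i)}T$. Thus $T^2$ commutes with $C^{(j)}$ and is scalar by (A2). If $i\ne j$, (A5) forces $T=0$. If $i=j$, then $T$ itself is scalar.

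So each CCV is either deleted in all datasets, or $o_n^{[k]}$ is the same coordinate vector for all $k$, up to sign. Each of the first $r_+$ coordinates occurs once. By (16),

$$S_k^\top u_n^{[k]}=o_n^{[k]}\sqrt{\frac{\rho}{1+\rho}},\qquad\rho=(G_k)_{nn},$$

where $\beta_k\rho$ is the corresponding entry of $\Lambda^*$. By (3), $\rho/(1+\rho)$ is the claimed accuracy. □

### F. Proof of Theorem 4

We take three steps.

1) Show that the admissible Gram matrices have a tangent half-space at $R^*(C)$.
2) Identify its normal with the gradient of $\mathcal J=\mathcal J_{\tt cgenvar}$.
3) Deduce that $f$ is locally a monotone function of $\mathcal J$.

*Proof.* 1) Let $c_k(U)=\langle e_k,u_k\rangle^2+\beta_k\langle s_k,u_k\rangle^2-\beta_k\|u_k\|^2$, so that $c\ge0$ implies admissibility. At $U^*$, we have $c=0$, and the gradient of $\sum_k\mu_kc_k$ is $2U^*A$ with

$$A=\Sigma^{-1}\operatorname{diag}(\mu_k\Sigma_{kk})-\operatorname{diag}(\mu_k\beta_k).$$

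Let $\dot Q$ be symmetric with zero diagonal and $\langle C^{-1},\dot Q\rangle>0$. We claim that some direction $\dot U$ changes $U^\top U$ at the rate $\dot Q$ and strictly increases every $c_k$.

Otherwise, separation gives a nonzero $\mu\ge0$ such that $\sum_k\mu_k\dot c_k\le0$ for all directions with rate $\dot Q$. This forces $A$ to be symmetric with $\langle A,\dot Q\rangle\le0$. Since $\Sigma^{-1}$ is irreducible, symmetry makes $\mu_k\Sigma_{kk}$ constant. Then $A$ is a positive multiple of $C^{-1}-D$, which is a contradiction.

The map $U\mapsto U^\top U$ is a submersion at $U^*$. Hence every smooth path of correlation matrices that starts at $R^*(C)$ with

$$\sum_{k,l}\sqrt{q_kq_l}\,(C^{-1})_{kl}\,\dot R_{kl}>0\tag{21}$$

consists of admissible Gram matrices for a short time.

2) The map $C\mapsto R^*(C)$ is continuous, because $\Lambda^*$ is the unique minimizer of the locally uniformly coercive function $\Phi$. By Lemma 3, the matrix $\Omega_{kl}=\Sigma_{kl}/\sqrt{q_kq_l}$ attains the infimum in (7) at $R^*(C)$.

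Apply (16) to the normalized tuple $U^*$ and any $\Omega$ that attains this infimum. Since $a_k>0$, we have $O_k=1$, so $C$ is the normalization of $\Omega+R^*(C)$. The map is therefore injective. By invariance of domain, it is a homeomorphism onto an open set $\mathcal O$.

The function $\mathcal J$ is concave on correlation matrices, as an infimum of concave functions. At $R^*(C)$, it has the supergradient $(\Omega+R^*)^{-1}=[\sqrt{q_kq_l}\,(C^{-1})_{kl}]$, which is continuous on $\mathcal O$ and not diagonal. Thus $\mathcal J$ is continuously differentiable on $\mathcal O$ with nonzero gradient, and (21) says that its derivative along the path is positive.

3) By Proposition 1(c), Theorem 1, and sign invariance, efficiency at $C$ implies that $R^*(C)$ minimizes $f$ over the Gram matrices admissible for $C$. Take a continuously differentiable path in $\mathcal O$ along which $\mathcal J$ has positive derivative. By step 1, the value of $f$ at each point is at most its values shortly afterward. Being continuous, $f$ is nondecreasing along the path.

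In a local coordinate box whose first coordinate is $\mathcal J$, it follows that $\mathcal J(R)<\mathcal J(R')$ implies $f(R)\le f(R')$. By continuity, $f$ is a nondecreasing function of $\mathcal J$ on this box. □

For the remark after Theorem 4, note that step 1 does not use (A4). If `genvar` is efficient at $C$, then $R^*(C)$ minimizes the determinant over admissible Gram matrices. By (21), the off-diagonal part of $Q^{-1}=C^{-1}+C^{-1}\Lambda^{-1}C^{-1}$ must be a multiple of that of $C^{-1}$. For $C_{kl}=c^{|k-l|}$, the matrix $C^{-1}$ is tridiagonal, but $(Q^{-1})_{13}\ne0$.
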